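# Interior point methods in optimal control: the central path need not converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without strong convexity, convergence theorems for Interior Point Methods (IPMs) in optimal control are stated along subsequences. This paper shows that the subsequence cannot be removed, even for linear time-invariant problems with linear cost and polyhedral constraints. In a first example, the central path moves back and forth along the segment of solutions, periodically in the logarithm of the barrier parameter, and sweeps an arbitrarily large fraction of that segment. In a second example, the solution is unique and strictly complementary, but mass is exchanged periodically between two atoms of the state-constraint multiplier, and the adjoint state has no limit. Both phenomena are produced by Fuller's chattering. Conversely, under strict complementarity, the trajectory and the absolutely continuous part of the multipliers always converge.

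**Résumé.** Nous montrons que le chemin central d'un problème de commande optimale linéaire à coefficients constants peut diverger : la trajectoire, ou bien les atomes du multiplicateur, oscillent périodiquement en le logarithme du paramètre de barrière. Sous complémentarité stricte, la trajectoire et la partie absolument continue des multiplicateurs convergent.

## 1. Introduction

This paper is concerned with the limit of logarithmic IPMs for Optimal Control Problems (OCPs) with pure state and mixed constraints. In [1, 5, 15, 16], convergence is obtained under assumptions of strong convexity type, which make the solution at least locally unique. In [9, 10], Malisani drops these assumptions and states convergence theorems for the state, the control, the adjoint state and the multipliers, along a subsequence of barrier parameters. In [2], compactness is likewise used to reach optimality conditions in a Hilbert space setting. The algorithms of [10], however, extract no subsequence: they multiply the barrier parameter by a fixed ratio and return the last iterate. It is therefore natural to ask whether the extraction is needed.

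The finite-dimensional theory suggests that it is not, at least for convex problems with simple data. In [12, 13], the primal-dual central path of a linear program is shown to converge to the analytic centre of the optimal set. In [14], convergence of the primal path is proved for convex programs with analytic data. In [8], convergence is proved for semidefinite programs, and the authors show that a lack of strict complementarity can move the limit away from the analytic centre. Oscillating central paths are constructed in [4, 7], but from non-analytic functions into which the oscillation is built.

We show that in continuous time the central path can diverge for a linear program with constant coefficients (Theorems 2.5 and 2.6). To our knowledge these are the first such examples. Their data contain no oscillation. It is generated by the optimal control, whose switching times accumulate geometrically as in Fuller's problem [6, 11, 17]. The barrier probes this control at a time scale that is a power of its parameter, and so inherits its discrete scale invariance. Theorem 2.7 shows what does converge under strict complementarity. The proofs do not use the convergence theorems of [9, 10].

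Section 2 states the problem and the results, and Section 3 gives two preliminary lemmas. Section 4 builds a chattering subsystem that the barrier hardly perturbs. Sections 5 to 7 prove the three theorems. Section 8 draws the consequences for the primal and primal-dual algorithms.

**Notations:** We write $\operatorname{meas}$ for the Lebesgue measure, $\delta_t$ for the Dirac mass at $t$, and $\overset{*}{\rightharpoonup}$ for weak $*$ convergence. For a bounded function $v$ on $(0,1)$ or $(0,+\infty)$, $I^jv$ is its $j$-fold primitive with zero initial data at $t=0$.

## 2. Problem statement and main results

### 2.1. Optimal control problem

As in [10], the unknown is $z=(x,u)\in W^{1,\infty}([0,T];\mathbb R^n)\times L^\infty([0,T];\mathbb R^m)$ and the problem is

$$
\begin{gathered}
\min\ J(z):=\varphi(x(T))+\int_0^T\ell(x,u)\,dt,\\
\dot x=f(x,u),\qquad h(x(0),x(T))=0,\qquad g(x)\le0,\qquad c(x,u)\le 0 .
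\end{gathered}\tag{1}
$$

Let $Z^{\rm ad}$ be the admissible set and $J^*$ the optimal value. There are $n_g$ state constraints and $n_c$ mixed constraints. We view the slack $s[z]:=(-g(x),-c(x,u))$ as a scalar function on $\Omega:=[0,T]\times\{1,\dots,n_g+n_c\}$, and set $N:=\operatorname{meas}\Omega=(n_g+n_c)T$.

### 2.2. Main assumptions and definitions

Both assumptions below hold throughout the paper, in particular for all the examples.

**Assumption 2.1.** The maps $f,g,c,h$ are affine, and $\ell,\varphi$ are convex and $C^1$.

**Assumption 2.2.** The set $Z^{\rm ad}$ is bounded in $L^\infty$, and some $\hat z\in Z^{\rm ad}$ satisfies $\operatorname{ess\,inf}s[\hat z]>0$.

**Definition 2.3.** Problem (1) is *linear* if $\ell$ and $\varphi$ are linear. It is *box-quadratic* if $\ell$ is quadratic, $\varphi$ is linear, the control is scalar and the mixed constraints are $-1\le u\le1$. To these two classes we attach, respectively, the ratios $r_1\approx8.35$ and $r_2\approx4.13$ defined by

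$$
\sqrt{r_1}+\frac1{\sqrt{r_1}}=1+\sqrt5,\qquad r_2+\frac1{r_2}=\frac{3+\sqrt{33}}2 .
$$

**Definition 2.4 (Strict complementarity).** Let $\Lambda$ be the set of nonnegative $\lambda\in L^1(\Omega)$ such that

$$
\int_\Omega\lambda\,s[z]\le J(z)-J^*\qquad\forall z\in Z^{\rm ad}.\tag{2}
$$

Problem (1) is *strictly complementary* if $s[z^*]+\lambda^*>0$ a.e. for some solution $z^*$ and some $\lambda^*\in\Lambda$.

By convexity, $\Lambda$ contains the density of the absolutely continuous part of every Lagrange multiplier. The property therefore holds when, at almost every time, each constraint is either inactive or has a positive multiplier density.

### 2.3. Penalized problem

For $\epsilon>0$, let

$$
J_\epsilon(z):=J(z)-\epsilon\int_\Omega\log s[z].
$$

This functional has a unique minimizer $z_\epsilon=(x_\epsilon,u_\epsilon)$ on $Z^{\rm ad}$ (Lemma 3.1). We set $s_\epsilon:=s[z_\epsilon]$ and $\lambda_\epsilon:=\epsilon/s_\epsilon$, and call $\epsilon\mapsto(z_\epsilon,\lambda_\epsilon)$ the *central path*.

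A *penalized stationary point*, in the sense of [10], is a solution of the state equation, the adjoint equation, the condition $\partial_uH^\psi=0$ and the boundary and transversality conditions, where

$$
H^\psi:=\ell+p\cdot f-\epsilon\sum_i\log(-g_i)-\epsilon\sum_i\log(-c_i).
$$

In our examples $z_\epsilon$ is the only penalized stationary trajectory (Lemma 4.3), and we denote its adjoint state by $p_\epsilon$.

### 2.4. Contribution of the paper

In the first two theorems, either class of Definition 2.3 may be chosen, $r$ is its ratio, and $T=1$.

**Theorem 2.5 (Primal divergence).** *Let $\kappa\in(0,1)$. The class contains a problem with 12 states whose solution set is a nontrivial segment $\{z^\theta=(x^\theta,u^\theta):\theta_-\le\theta\le\theta_+\}$, affinely parametrized, and such that*

$$
\|x_\epsilon-x^{\Theta(\epsilon)}\|_{L^\infty}+\|u_\epsilon-u^{\Theta(\epsilon)}\|_{L^1}\to0\qquad(\epsilon\to0).
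$$

*Here $\Theta:(0,+\infty)\to(\theta_-,\theta_+)$ is continuous, satisfies $\Theta(r^{14}\epsilon)=\Theta(\epsilon)$, and has a range of length at least $\kappa(\theta_+-\theta_-)$.*

**Theorem 2.6 (Dual divergence).** *The class contains a strictly complementary problem with a unique solution for which the multipliers of the first two state constraints satisfy*

$$
\lambda_{\epsilon,1}\,dt-\Pi(\epsilon)\,\delta_0\overset{*}{\rightharpoonup}0,\qquad
\lambda_{\epsilon,2}\,dt-(1-\Pi(\epsilon))\,\delta_1\overset{*}{\rightharpoonup}0\qquad(\epsilon\to0).
$$

*Here $\Pi:(0,+\infty)\to(0,1)$ is continuous, nonconstant, and satisfies $\Pi(r^{12}\epsilon)=\Pi(\epsilon)$. The adjoint state $p_\epsilon$ has no limit, even weakly in $L^1$.*

**Theorem 2.7 (Convergence under strict complementarity).** *If Problem (1) is strictly complementary, there are a solution $\bar z=(\bar x,\bar u)$ and $\bar\lambda\in\Lambda$ such that, as $\epsilon\to0$:*

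1. *$x_\epsilon\to\bar x$ uniformly and $u_\epsilon\overset{*}{\rightharpoonup}\bar u$;*
2. *$s_\epsilon\to s[\bar z]$ and $\lambda_\epsilon\to\bar\lambda$ in measure;*
3. *for $i\le n_g$, every weak $*$ cluster point of the measures $\lambda_{\epsilon,i}\,dt$ has absolutely continuous part $\bar\lambda_i\,dt$.*

Theorem 2.5 shows that the hypothesis of Theorem 2.7 cannot be dropped. Theorem 2.6 shows that its conclusion cannot be extended to the singular part of the multipliers.

## 3. Preliminary results

The two lemmas of this section are essentially known. They are proved in Appendix A.

**Lemma 3.1.** *For every $\epsilon>0$, $J_\epsilon$ has a unique minimizer on $Z^{\rm ad}$, and*

$$
J(z_\epsilon)+\int_\Omega\lambda_\epsilon\,s[z]\le J(z)+N\epsilon\qquad\forall z\in Z^{\rm ad}.\tag{3}
$$

*In particular $J(z_\epsilon)\le J^*+N\epsilon$, the family $(\lambda_\epsilon)_{\epsilon\le1}$ is bounded in $L^1$, and $g(x_\epsilon(t))<0$ for all $t\in[0,T]$. Moreover, $z\mapsto s[z]$ is injective on $Z^{\rm ad}$.*

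From now on, fix $d\in\{1,2\}$ and $r:=r_d$. The value $d=1$ will give the linear examples and $d=2$ the box-quadratic ones. Define on $(0,+\infty)$ the square wave

$$
v^*(t):=(-1)^i\qquad\text{for }t\in[r^i,r^{i+1}),\ i\in\mathbb Z .
$$

Since $v^*(rt)=-v^*(t)$, we have

$$
(I^jv^*)(rt)=-r^j\,(I^jv^*)(t).\tag{4}
$$

Set $\xi^*:=I^2v^*$. Let $q:=I^2(\operatorname{sign}\xi^*)$ if $d=1$, and $q:=I^2(2\xi^*)$ if $d=2$. In both cases $q(rt)=-r^{2d}q(t)$. The next lemma says that $v^*$ is a time-reversed Fuller extremal [6, 11, 17] with switching function $q$.

**Lemma 3.2.** *We have $q\,v^*<0$ almost everywhere.*

## 4. A rigid chattering subsystem

Both examples contain the following subsystem on $[0,1]$, which we call the *block*:

$$
\ddot\xi=v,\qquad\xi(0)=\dot\xi(0)=0,\qquad-1\le v\le1,
$$

$$
F(v):=\int_0^1|\xi|^d\,dt-\dot q(1)\,\xi(1)+q(1)\,\dot\xi(1).
$$

For $d=2$, the control is $u=v$ and the cost of the block is $F$. For $d=1$, the control is $u=(v,w)$, we add the constraints $w\ge\xi$, $w\ge-\xi$, $w\le1$, and we replace $|\xi|$ by $w$ in the cost. This cost is linear, and it exceeds $F(v)$ by $\int_0^1(w-|\xi|)\,dt\ge0$. Note that $|\xi|\le1/2$.

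**Lemma 4.1.** *If $|v|\le1$, then*

$$
F(v)-F(v^*)\ge\int_0^1q\,(v-v^*)\,dt=\int_0^1|q|\,|v-v^*|\,dt .
$$

*Proof.* The number $\ddot q(t)$ is a subgradient of $|\cdot|^d$ at $\xi^*(t)$, so $|\xi|^d-|\xi^*|^d\ge\ddot q\,(\xi-\xi^*)$. Integrate twice by parts. The boundary terms cancel the terminal cost, which gives the inequality. The equality follows from $v^*=-\operatorname{sign}q$. ∎

Consequently, a nearly optimal control reproduces the chattering of $v^*$ down to small time scales.

**Lemma 4.2.** *Let $\sigma_n\to0$ be integer powers of $r^{2}$, and let $|v_n|\le1$ satisfy $F(v_n)-F(v^*)=O(\sigma_n^6)$. Then $v_n\to v^*$ in $L^1(0,1)$, and*

$$
\sigma_n^{-7}(I^7v_n)(\sigma_n\tau)\to(I^7v^*)(\tau)\qquad\text{locally uniformly in }\tau\ge0 .
$$

*Proof.* The first claim follows from Lemma 4.1, because $q\ne0$ a.e. and the $v_n$ are bounded. For the second, $v^*(\sigma_n\tau)=v^*(\tau)$ and $q(\sigma_n\tau)=\sigma_n^{2d}q(\tau)$. For fixed $R$ and large $n$, Lemma 4.1 thus gives

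$$
\int_0^R|q(\tau)|\,|v_n(\sigma_n\tau)-v^*(\tau)|\,d\tau=O(\sigma_n^{5-2d})\to0 .
$$

Hence $v_n(\sigma_n\,\cdot)\to v^*$ in $L^1(0,R)$, and it remains to integrate seven times. ∎

**Lemma 4.3.** *Suppose that Problem (1) is obtained from the block by adding states whose dynamics do not involve $w$, conditions on their initial values, pure state constraints and a linear terminal cost. Then $z_\epsilon$ is its one and only penalized stationary trajectory.*

*Proof.* See Appendix B. ∎

## 5. Proof of Theorem 2.5

The proof has four steps.

- Section 5.1 defines the problem and finds its solutions.
- Section 5.2 defines the periodic profile $\Theta$.
- Section 5.3 shows, by a blow-up at $t=0$, that the central path follows this profile.
- Section 5.4 computes the range of $\Theta$.

### 5.1. The problem and its solutions

Let $\varpi(t):=6!\,t^{-6}(I^6v^*)(t)$. This function is continuous on $(0,+\infty)$, bounded by $1$ in absolute value, and not identically zero. By (4), $\varpi(rt)=-\varpi(t)$. Its range is therefore an interval $[-2\gamma,2\gamma]$ with $0<\gamma\le1/2$. We set $\theta_\pm:=2\pm\gamma$.

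Add to the block three constant states $\eta,\zeta,\theta$ with free initial values, and a chain of seven integrators

$$
y^{(7)}=\theta+v,\qquad y(0)=\eta,\quad\dot y(0)=-\zeta,\quad\ddot y(0)=\dots=y^{(6)}(0)=0 .
$$

There are 12 states in all, and

$$
y(t)=\eta-\zeta t+\theta\,\frac{t^7}{7!}+(I^7v)(t).
$$

The cost is that of the block plus $\eta$. Given an integer $k\ge1$, the state constraints are

$$
y\ge0,\qquad\eta\le1,\qquad\theta_-\le\theta\le\theta_+,\qquad\zeta\ge0\ \ (k\text{ times}),\qquad\theta\le16\ \ (k-1\text{ times}).
$$

The path already diverges for $k=1$. The repeated constraints only serve to enlarge the oscillation.

From $y(0)\ge0$ and $y(1)\ge0$ we get $\eta\ge0$ and $\zeta\le2$, so $Z^{\rm ad}$ is bounded. The choice $v=0$, $w=1/2$, $(\eta,\zeta,\theta)=(1/2,1/4,2)$ is strictly admissible. Hence Assumption 2.2 holds. Since $1/2\le\theta+v\le7/2$, we also have

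$$
\frac12\,\frac{t^7}{7!}\le\theta\,\frac{t^7}{7!}+(I^7v)(t)\le\frac72\,\frac{t^7}{7!}.\tag{5}
$$

By Lemma 4.1, $J\ge F(v^*)$, with equality if and only if $v=v^*$, $\eta=0$ and, when $d=1$, $w=|\xi^*|$. When $\eta=0$, the constraint $y\ge0$ near $t=0$ forces $\zeta=0$. By (5), every $\theta\in[\theta_-,\theta_+]$ is then admissible. The solutions thus form a segment $(z^\theta)$, on which $y$ equals

$$
Y_\theta(t):=\theta\,\frac{t^7}{7!}+(I^7v^*)(t).
$$

We regard $Y_\theta$ as a function on $[0,+\infty)$. Its first two derivatives are positive for $t>0$, and

$$
Y_\theta(r^2t)=r^{14}Y_\theta(t),\qquad t\,Y_\theta'(t)=\frac{t^7}{6!}\,\bigl(\theta+\varpi(t)\bigr).\tag{6}
$$

### 5.2. The periodic profile

For $\theta\in(\theta_-,\theta_+)$, define

$$
\beta(\theta):=-\log(\theta-\theta_-)-\log(\theta_+-\theta)-(k-1)\log(16-\theta),\qquad
G(\theta):=\int_0^1\frac{t^7}{7!\,Y_\theta(t)}\,dt .
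$$

The derivative $\beta'$ increases strictly from $-\infty$ to $+\infty$. By (5), $G$ is defined, continuous and decreasing on all of $[\theta_-,\theta_+]$.

For $e>0$, let $\tau(e,\theta)$ be the unique positive root of

$$
\tau\,Y_\theta'(\tau)=ke.\tag{7}
$$

It is continuous in $(e,\theta)$ and decreasing in $\theta$. The left-hand side of

$$
\beta'(\theta)-G(\theta)-\frac{\tau(e,\theta)^7}{7!\,e}=0\tag{8}
$$

therefore increases strictly from $-\infty$ to $+\infty$ with $\theta$. We define $\Theta(e)$ as its unique root. It depends continuously on $e$. By (6), $\tau(r^{14}e,\theta)=r^2\tau(e,\theta)$, and so $\Theta(r^{14}e)=\Theta(e)$.

### 5.3. Blow-up of the central path

By Lemma 3.1,

$$
0<\eta_\epsilon\le N\epsilon,\qquad0\le F(v_\epsilon)-F(v^*)\le N\epsilon,\tag{9}
$$

and all the state slacks are positive on $[0,1]$. We may therefore differentiate $J_\epsilon$ with respect to $\eta$, $\zeta$ and $\theta$, the control being fixed. This gives

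$$
\int_0^1\frac{\epsilon\,dt}{y_\epsilon}=1+\frac{\epsilon}{1-\eta_\epsilon},\qquad
\zeta_\epsilon\int_0^1\frac{t\,dt}{y_\epsilon}=k,\qquad
\int_0^1\frac{t^7\,dt}{7!\,y_\epsilon}=\beta'(\theta_\epsilon).\tag{10}
$$

Let $\epsilon_n\to0$, and abbreviate the index $\epsilon_n$ to $n$. Write $\epsilon_n=e_n\sigma_n^7$, where $\sigma_n$ is an integer power of $r^2$ and $e_n\in[1,r^{14}]$. For $0\le\tau\le1/\sigma_n$, set

$$
S_n(\tau):=\sigma_n^{-7}y_n(\sigma_n\tau)=A_n-B_n\tau+\theta_n\frac{\tau^7}{7!}+\sigma_n^{-7}(I^7v_n)(\sigma_n\tau),
$$

where $A_n:=\eta_n\sigma_n^{-7}$ and $B_n:=\zeta_n\sigma_n^{-6}$ are positive. The sequence $(A_n)$ is bounded by (9). The sequence $(B_n)$ is then bounded by (5) and $S_n(1)>0$.

After extraction, $(e_n,\theta_n,A_n,B_n)\to(e,\theta,A,B)$ with $\theta\in[\theta_-,\theta_+]$. By (9) and Lemma 4.2, $S_n$ converges locally uniformly to

$$
S(\tau):=A-B\tau+Y_\theta(\tau).
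$$

This function is nonnegative and strictly convex on $[0,+\infty)$, so it has at most one zero. By (5) and the bound on $B_n$, there is $R$ independent of $n$ such that

$$
S_n(\tau)\ge\frac14\,\frac{\tau^7}{7!}\qquad\text{for }R\le\tau\le1/\sigma_n.\tag{11}
$$

*Location of the atom.* In the variable $\tau$, the multiplier $\epsilon_n\,dt/y_n$ becomes the measure

$$
d\mu_n:=\frac{e_n\sigma_n}{S_n(\tau)}\,d\tau\qquad\text{on }[0,1/\sigma_n].
$$

The first two equations of (10) give

$$
\int d\mu_n\to1,\qquad B_n\int\tau\,d\mu_n=ke_n .
$$

By (11), the interval $[R,1/\sigma_n]$ contributes $O(\sigma_n)$ to both integrals. The density of $\mu_n$ also tends uniformly to zero on every compact set where $S>0$. Hence $S$ has a zero $\tau_0\in[0,R]$, and the restriction of $\mu_n$ to $[0,R]$ converges weakly $*$ to $\delta_{\tau_0}$.

It follows that $B\tau_0=ke$, so $\tau_0>0$. Being an interior minimum of $S$, this point satisfies $B=Y_\theta'(\tau_0)$. Thus $\tau_0$ solves (7).

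*Equation for $\theta$.* Split the third integral of (10) at $t=R\sigma_n$. The first part is

$$
\int_0^{R\sigma_n}\frac{t^7\,dt}{7!\,y_n}=\frac1{e_n}\int_0^R\frac{\tau^7}{7!}\,d\mu_n\to\frac{\tau_0^7}{7!\,e}.
$$

On $[R\sigma_n,1]$ the integrand is at most $4$, by (11). Moreover $y_n\to Y_\theta$ uniformly on $[0,1]$, since $\eta_n,\zeta_n\to0$ and $v_n\to v^*$ in $L^1$. By dominated convergence, the second part tends to $G(\theta)$.

Therefore $\beta'(\theta_n)$ has a finite limit. So $\theta\in(\theta_-,\theta_+)$, and (8) holds. This means that

$$
\theta=\Theta(e)=\lim\Theta(e_n)=\lim\Theta(\epsilon_n).
$$

Every sequence $\epsilon_n\to0$ has such a subsequence. Hence, as $\epsilon\to0$, we have $\theta_\epsilon-\Theta(\epsilon)\to0$, $\eta_\epsilon\to0$, $\zeta_\epsilon\to0$, and $v_\epsilon\to v^*$ in $L^1$. When $d=1$, we also have $\|w_\epsilon-|\xi_\epsilon|\|_{L^1}\le N\epsilon$. This proves the asymptotic formula of the theorem.

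### 5.4. Amplitude of the oscillation

For $|\omega|\le2\gamma$, let $\vartheta(\omega)$ be the unique root in $(\theta_-,\theta_+)$ of

$$
\beta'(\theta)-G(\theta)-\frac{k}{7(\theta+\omega)}=0.\tag{12}
$$

The left-hand side is strictly increasing in $\theta$ and in $\omega$, so $\vartheta$ is continuous and strictly decreasing.

By (6) and (7), equation (8) is equation (12) with $\omega=\varpi(\tau(e,\theta))$. Every value of $\Theta$ is thus a value of $\vartheta$. Conversely, given $\tau>0$, put $\theta:=\vartheta(\varpi(\tau))$ and $e:=\tau Y'_\theta(\tau)/k$. Then (7) and (8) hold, so $\Theta(e)=\theta$. The range of $\Theta$ is therefore $[\vartheta(2\gamma),\vartheta(-2\gamma)]$, which has positive length for every $k\ge1$.

Finally, fix $\theta\in(\theta_-,\theta_+)$, divide the left-hand side of (12) by $k$, and let $k\to+\infty$. The limit is

$$
\frac1{16-\theta}-\frac1{7(\theta+\omega)},
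$$

which has the sign of $8(\theta-2)+7\omega$. It is positive for $\omega=2\gamma$ and negative for $\omega=-2\gamma$. Hence $\vartheta(2\gamma)<\theta<\vartheta(-2\gamma)$ for large $k$. As $\theta$ is arbitrary, $\vartheta(2\gamma)\to\theta_-$ and $\vartheta(-2\gamma)\to\theta_+$. Taking $k$ large concludes the proof. ∎

**Remark 5.1.** The value $\kappa=1$ is out of reach. Indeed, (3) gives $\int_\Omega s[z]/s_\epsilon\le N$ for every solution $z$, which keeps $\theta_\epsilon$ at distance at least $2\gamma/N$ from $\theta_\pm$.

**Remark 5.2.** The oscillation can be transferred to a control. Replace the bounds $\theta_-\le\theta\le\theta_+$ by a new control $|\tilde v|\le\gamma$ and a new state $\dot\chi=\tilde v$ with $\chi(0)=2$ and $\chi(1)=\theta$. By Jensen's inequality, $\tilde v_\epsilon\equiv\theta_\epsilon-2$ and $\theta_\epsilon$ is unchanged. The penalized controls then have no weak limit.

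## 6. Proof of Theorem 2.6

### 6.1. The problem and its multipliers

Add to the block a constant state $\eta$ with free initial value, and two chains of integrators $y_1^{(7)}=2+v$ and $y_2^{(7)}=-7!$. Their initial conditions are chosen so that

$$
y_1(t)=\eta+2\,\frac{t^7}{7!}+(I^7v)(t),\qquad y_2(t)=\eta+(1-t)^7 .
$$

The cost is that of the block plus $\eta$. The state constraints are $y_1\ge0$, $y_2\ge0$ and $\eta\le1$. Together they are equivalent to $0\le\eta\le1$, so Assumption 2.2 holds with $v=0$ and $w=\eta=1/2$. By Lemma 4.1, the only solution has $v=v^*$, $\eta=0$ and, when $d=1$, $w=|\xi^*|$.

Along this solution the state slacks are positive a.e. Let $\lambda^*$ equal $|q|$ on the active bound of $v$. When $d=1$, let it equal $1$ on the active one of the constraints $w\ge\pm\xi$. Let it vanish elsewhere. For $d=2$, (2) follows from Lemma 4.1. For $d=1$, it follows from the identity

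$$
J(z)-J^*=\eta+\int_0^1(w-\xi\operatorname{sign}\xi^*)\,dt+\int_0^1|q|\,|v-v^*|\,dt,
$$

obtained by the same integration by parts. The problem is thus strictly complementary.

### 6.2. Asymptotics of the two masses

Let $m_i(\epsilon):=\int_0^1\epsilon\,dt/y_{i,\epsilon}$. The bounds (9) hold again, and differentiating $J_\epsilon$ in $\eta$ gives

$$
m_1(\epsilon)+m_2(\epsilon)=1+\frac\epsilon{1-\eta_\epsilon}\to1.\tag{13}
$$

Since $y_1\ge t^7/7!$ and $y_2\ge(1-t)^7$, the two multipliers concentrate at $t=0$ and at $t=1$ respectively. It therefore suffices to study their masses.

Let $Y(t):=2t^7/7!+(I^7v^*)(t)$ and, for $e>0$,

$$
M_1(e):=\int_0^{+\infty}\frac{d\tau}{e+Y(\tau)},\qquad M_2(e):=\int_0^{+\infty}\frac{d\tau}{e+\tau^7},\qquad M:=M_1+M_2 .
$$

The function $M$ is a decreasing homeomorphism of $(0,+\infty)$. We can thus define a continuous function $\Pi:(0,+\infty)\to(0,1)$ by

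$$
\Pi\bigl(1/M(e)\bigr):=M_1(e)/M(e).
$$

By (6), $M_i(r^{14}e)=r^{-12}M_i(e)$, and hence $\Pi(r^{12}\epsilon)=\Pi(\epsilon)$.

Let $\epsilon_n\to0$. This time write $\eta_{\epsilon_n}=e_n\sigma_n^7$, with $\sigma_n$ an integer power of $r^2$ and $e_n\in[1,r^{14}]$. Extract so that $e_n\to e$. Then

$$
m_2(\epsilon_n)=\epsilon_n\sigma_n^{-6}\int_0^{1/\sigma_n}\frac{d\tau}{e_n+\tau^7}=\epsilon_n\sigma_n^{-6}\bigl(M_2(e)+o(1)\bigr).
$$

By (13), this implies $\epsilon_n=O(\sigma_n^6)$, so Lemma 4.2 applies. Dominated convergence, with the majorant $(1+\tau^7/7!)^{-1}$, gives

$$
m_1(\epsilon_n)=\epsilon_n\sigma_n^{-6}\bigl(M_1(e)+o(1)\bigr).
$$

Using (13) again, $\epsilon_n\sigma_n^{-6}\to1/M(e)$. Both $m_1(\epsilon_n)$ and $\Pi(\epsilon_n)=\Pi(\epsilon_n\sigma_n^{-6})$ therefore tend to $M_1(e)/M(e)$. As the sequence was arbitrary, $m_1(\epsilon)-\Pi(\epsilon)\to0$, and the two weak $*$ limits follow.

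### 6.3. The profile is not constant

Suppose that $\Pi$ is constant. Then $M_1$ is a positive multiple of $M_2$, so for some $b>0$,

$$
\int_0^{+\infty}\frac{d\tau}{e+Y(\tau)}=\int_0^{+\infty}\frac{d\tau}{e+b\tau^7}\qquad\forall e>0 .
$$

The two sides are the Stieltjes transforms of the images of the Lebesgue measure under $Y$ and under $\tau\mapsto b\tau^7$. A positive measure on $[0,+\infty)$ whose Stieltjes transform is finite is determined by it, so these images coincide. Both maps are increasing homeomorphisms of $[0,+\infty)$, and hence they are equal. This is absurd, since $Y^{(7)}=2+v^*$ is not constant.

### 6.4. Divergence of the adjoint state

The component of $p_\epsilon$ attached to $y_2$ solves $\dot p=\epsilon/y_{2,\epsilon}$ with $p(1)=0$. It equals $-\int_t^1\lambda_{\epsilon,2}$. Its $L^1$ distance to the constant $\Pi(\epsilon)-1$ therefore tends to zero, and it has no weak limit. ∎

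## 7. Proof of Theorem 2.7

We adapt the finite-dimensional argument of [12, 13]. Since the multipliers may concentrate, we use Chacon's biting lemma [3] in the following form. A bounded sequence in $L^1(\Omega)$ has a subsequence for which there exist $\bar\lambda\in L^1(\Omega)$ and increasing sets $E_j$, with $\operatorname{meas}(\Omega\setminus E_j)\to0$, such that the subsequence converges weakly to $\bar\lambda$ in every $L^1(E_j)$.

### 7.1. A primal-dual inequality

Call $(z,\lambda)$ an *optimal pair* if $z$ is a solution and $\lambda\in\Lambda$. By (2), every optimal pair satisfies $\lambda\,s[z]=0$ a.e. With $(z^*,\lambda^*)$ as in Definition 2.4, the sets $\Omega_P:=\{s[z^*]>0\}$ and $\Omega_D:=\{\lambda^*>0\}$ therefore partition $\Omega$ up to a null set. Every optimal slack vanishes on $\Omega_D$, and every element of $\Lambda$ vanishes on $\Omega_P$.

Let $a_\epsilon:=s_\epsilon$ on $\Omega_P$ and $a_\epsilon:=\lambda_\epsilon$ on $\Omega_D$. For an optimal pair, add (3) at $z$ to (2) at $z_\epsilon$, and divide by $\epsilon$. This gives

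$$
\int_\Omega\frac{s[z]+\lambda}{a_\epsilon}\le N.\tag{14}
$$

### 7.2. Convergence of the whole path

Let $\epsilon_n\to0$. After extraction, $z_{\epsilon_n}$ converges to some $\bar z$ in the sense of item 1, and $\lambda_{\epsilon_n}$ has a biting limit $\bar\lambda\ge0$. By Lemma 3.1 and weak lower semicontinuity, $\bar z$ is a solution. Restricting the integral in (3) to $E_j$, then letting $n$ and $j$ tend to infinity, shows that $\bar\lambda\in\Lambda$. With $\bar a:=s[\bar z]+\bar\lambda$, we thus have $a_{\epsilon_n}\rightharpoonup\bar a$ in each $L^1(E_j)$.

If $\bar a$ vanished on a subset of some $E_j$ of positive measure, then $a_{\epsilon_n}$ would tend to zero in measure there. This would contradict (14) for the pair $(z^*,\lambda^*)$. Hence $\bar a>0$ a.e.

Set $\rho_n:=a_{\epsilon_n}/\bar a$ and $E_j':=E_j\cap\{\bar a\ge1/j\}$. Weak convergence gives $\int_{E'_j}\rho_n\to\operatorname{meas}E'_j$, and (14) for $(\bar z,\bar\lambda)$ gives $\int_\Omega1/\rho_n\le N$. Consequently,

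$$
\limsup_n\int_{E_j'}\Bigl(\rho_n+\frac1{\rho_n}-2\Bigr)\le N-\operatorname{meas}E'_j .
$$

The integrand equals $(\rho_n-1)^2/\rho_n$, and the right-hand side tends to zero as $j\to+\infty$. So $a_{\epsilon_n}\to\bar a$ in measure. Fatou's lemma in (14) now yields

$$
\int_\Omega\frac{s[z]+\lambda}{\bar a}\le N\qquad\text{for every optimal pair.}\tag{15}
$$

If another sequence leads to $\bar a'$, two applications of (15) give $\int_\Omega(\bar a'/\bar a+\bar a/\bar a'-2)\le0$, so $\bar a'=\bar a$. The function $\bar a$ determines $\bar\lambda$ and $s[\bar z]$, hence also $\bar z$ by Lemma 3.1. The whole path therefore converges. Since $s_\epsilon\lambda_\epsilon=\epsilon$, we also have $\lambda_\epsilon\to0$ on $\Omega_P$ and $s_\epsilon\to0$ on $\Omega_D$, in measure. This proves items 1 and 2.

### 7.3. The absolutely continuous part

Take a sequence along which $\lambda_{\epsilon_n,i}\,dt\overset{*}{\rightharpoonup}\bar\mu_i$ for every $i\le n_g$. Let $\lambda_i'$ be the density of the absolutely continuous part of $\bar\mu_i$, and put $\lambda'_i:=\bar\lambda_i$ for $i>n_g$.

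Fatou's lemma gives $\bar\mu_i\ge\bar\lambda_i\,dt$, so $\lambda'\ge\bar\lambda$. We can also pass to the limit in (3), using the continuity of the state slacks for $i\le n_g$ and Fatou's lemma for $i>n_g$. This shows that $\lambda'\in\Lambda$. Inequality (15) for the pair $(\bar z,\lambda')$ then forces $\lambda'=\bar\lambda$. ∎

## 8. Consequences for the primal and primal-dual algorithms

When their subproblems are solved exactly, both algorithms of [10] compute the penalized stationary points at $\epsilon_j=\alpha^j\epsilon_0$, where $\alpha\in(0,1)$ is the decay ratio. Indeed, the Fischer–Burmeister equations of the primal-dual version are equivalent to $s>0$ and $\lambda s=\epsilon$. By Lemma 4.3, the iterates in our examples are the points $z_{\epsilon_j}$.

**Corollary 8.1.** *Consider the problem of Theorem 2.5.*

1. *If $\log\alpha/\log r$ is irrational, then for every $\epsilon_0$ the iterates cluster at all the solutions $z^\theta$ with $\theta$ in the range of $\Theta$. Both algorithms therefore diverge for all but countably many decay ratios.*
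2. *If $\alpha=r^{-14}$, the iterates converge to $z^{\Theta(\epsilon_0)}$, a limit that depends on $\epsilon_0$.*

*The same holds for the multipliers of Theorem 2.6, with $\Pi$ and $r^{-12}$ in place of $\Theta$ and $r^{-14}$.*

*Proof.* The profile is continuous and periodic in $\log\epsilon$. Modulo the period, every tail of $(\log\epsilon_j)$ is dense in the first case, and the sequence is constant in the second. ∎

The cluster set need not even be a curve.

**Corollary 8.2.** *For every $\kappa\in(0,1)$, there is a problem (1) with convex quadratic cost whose solution set is a rectangle, and whose central path clusters at every point of a subrectangle of relative area at least $\kappa^2$.*

*Proof.* Place side by side the linear and the box-quadratic problems of Theorem 2.5, and add their costs. The central path is the pair of the two central paths. By Kronecker's theorem, it suffices to show that $\log r_1/\log r_2$ is irrational.

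Suppose that $r_1^i=r_2^j$ with $i,j\ge1$. Let $C_i$ be the integer polynomial such that $C_i(t+1/t)=t^i+t^{-i}$. Since $r_1+1/r_1=4+2\sqrt5$, we have

$$
C_i(4+2\sqrt5)=C_j\Bigl(\frac{3+\sqrt{33}}2\Bigr)\in\mathbb Q(\sqrt5)\cap\mathbb Q(\sqrt{33})=\mathbb Q .
$$

This number exceeds $2$ and, being rational, equals its conjugate $C_i(4-2\sqrt5)$. But $|4-2\sqrt5|<2$ and $C_i$ maps $[-2,2]$ into itself, a contradiction. ∎

**Remark 8.3.** The examples are not generic. The terminal cost of the block is tuned so that the switching times accumulate exactly at $t=0$, and the construction uses a state constraint of order seven. We do not know whether the central path of a time-invariant linear problem can diverge in the absence of chattering.

## Appendix A. Proofs of the preliminary results

### A.1. Proof of Lemma 3.1

If two distinct admissible trajectories had the same slack, the whole line through them would be admissible, contradicting Assumption 2.2. So $s$ is injective.

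The set $Z^{\rm ad}$ is convex, and sequentially compact for uniform convergence of states and weak $*$ convergence of controls. On this set $J_\epsilon$ is convex and, by Fatou's lemma, lower semicontinuous in $L^2$. It is thus weakly lower semicontinuous. It is finite at $\hat z$, so it has a minimizer, whose slack is positive a.e. The minimizer is unique because $-\log$ is strictly convex and $s$ is injective.

Let $z\in Z^{\rm ad}$ and $0<t\le1/2$. Comparing $z_\epsilon$ with $z_\epsilon+t(z-z_\epsilon)$ and using the convexity of $J$, we get

$$
\epsilon\int_\Omega\frac1t\log\Bigl(1+t\Bigl(\frac{s[z]}{s_\epsilon}-1\Bigr)\Bigr)\le J(z)-J(z_\epsilon).
$$

The integrand is at least $-2\log2$, and it increases to $s[z]/s_\epsilon-1$ as $t\downarrow0$. Monotone convergence gives (3).

Taking a solution for $z$ gives the bound on $J(z_\epsilon)$, and taking $z=\hat z$ gives the $L^1$ bound. Finally, a nonnegative Lipschitz function on $[0,T]$ with integrable reciprocal has no zero, so the state slacks are positive. This last observation also underlies the interiority results of [9, 10]. ∎

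### A.2. Proof of Lemma 3.2

Define the monic polynomials

$$
P_j(t):=\sum_{i=0}^j\binom ji(-1)^i\,\frac{2r^i}{1+r^i}\,t^{j-i}.
$$

They satisfy $P_0=1$ and, for $j\ge1$, $P_j'=jP_{j-1}$ and

$$
P_j(r)+r^jP_j(1)=2r^j\sum_{i=0}^j\binom ji(-1)^i=0 .
$$

These relations determine the sequence $(P_j)$. By (4), the functions $j!\,I^jv^*$ satisfy the same relations on $[1,r]$. Hence $j!\,I^jv^*=P_j$ on $[1,r]$ for $j\ge1$.

*Case $d=1$.* With $X:=\sqrt r+1/\sqrt r=1+\sqrt5$, a direct computation gives

$$
P_2(1)=-\frac{(r-1)^3}{(r+1)(r^2+1)}<0,\qquad
\frac{P_2(\sqrt r)}r=1-\frac4X+\frac2{X^2-2}=\frac{(X-2)(X^2-2X-4)}{X(X^2-2)}=0 .
$$

Since $P_2$ is a convex parabola, $\xi^*$ is negative on $[1,\sqrt r)$ and positive on $(\sqrt r,r]$. By (4), $\operatorname{sign}\xi^*(t)=v^*(t/\sqrt r)$ for almost every $t>0$. Integrating twice gives $q(t)=r\,\xi^*(t/\sqrt r)$. Therefore $\operatorname{sign}q(t)=v^*(t/r)=-v^*(t)$ a.e.

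*Case $d=2$.* Here $q=P_4/12$ on $[1,r]$, and by self-similarity it suffices to show that $P_4<0$ on $(1,r)$. With $X:=r+1/r=(3+\sqrt{33})/2$,

$$
\frac{r+1}{r-1}\,P_4(1)=-1+\frac{12}X-\frac8{X-1}+\frac{2X+2}{X^2-2}=-\frac{(X-2)^2(X^2-3X-6)}{X(X-1)(X^2-2)}=0 .
$$

Thus $P_4(1)=P_4(r)=0$, and $P_4=(t-1)(t-r)Q$ with $Q$ a monic quadratic. The roots of $Q$ have sum $8r/(1+r)-1-r$, which is at most $2$ because $r\ge3$. So $Q$ is strictly increasing on $[1,r]$.

The relation $P_4'(r)=-r^3P_4'(1)$ reads $Q(r)=r^3Q(1)$. Since $Q(r)>Q(1)$, it forces $Q(1)>0$. Hence $Q>0$ on $[1,r]$ and $P_4<0$ on $(1,r)$. ∎

## Appendix B. Proof of Lemma 4.3

The function $H^\psi$ is convex in $(x,u)$, the terminal cost is linear and the boundary conditions are affine. Every penalized stationary trajectory therefore minimizes $J_\epsilon$, and equals $z_\epsilon$.

Conversely, when $d=1$, the value $w_\epsilon(t)$ minimizes $w-\epsilon\log\bigl((w^2-\xi^2)(1-w)\bigr)$ over $(|\xi|,1)$ at $\xi=\xi_\epsilon(t)$. This minimum is interior and nondegenerate. So $\partial_wH^\psi=0$, and $w$ can be eliminated as a smooth function of $\xi\in(-1,1)$.

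In both cases $J_\epsilon$ then takes the form

$$
\Phi(x(0),v)-\epsilon\int_0^1\log(1-v^2)\,dt .
$$

The state slacks of $z_\epsilon$ are bounded away from zero, so $\Phi$ is differentiable at $(x_\epsilon(0),v_\epsilon)$ in $\mathbb R^n\times L^\infty$. Let $p_\epsilon$ solve the adjoint equation with $p_\epsilon(1)=\varphi'$. The partial gradients of $\Phi$ are $p_\epsilon(0)$ and the continuous function $p_\epsilon\cdot f'_v$.

Optimality with respect to $x(0)$ is the initial transversality condition. Optimality with respect to $v$, together with the convexity of the barrier, shows that $v_\epsilon$ minimizes

$$
\int_0^1\bigl[(p_\epsilon\cdot f'_v)\,v-\epsilon\log(1-v^2)\bigr]\,dt .
$$

It thus minimizes the integrand at almost every time, which gives $\partial_vH^\psi=0$. ∎

## References

[1] F. Alvarez, J. Bolte, J.F. Bonnans, and F.J. Silva. Asymptotic expansions for interior penalty solutions of control constrained linear-quadratic problems. *Math. Program.*, 135:473–507, 2012.

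[2] B. Azmi and A. De Marchi. Interior-point proximal methods for nonsmooth optimization in Hilbert spaces with cone-ordered constraints. arXiv:2609.13813, 2026.

[3] J.M. Ball and F. Murat. Remarks on Chacon's biting lemma. *Proc. Amer. Math. Soc.*, 107:655–663, 1989.

[4] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Program.*, 195:553–603, 2022.

[5] J.F. Bonnans and T. Guilbaud. Using logarithmic penalties in the shooting algorithm for optimal control problems. *Optimal Control Appl. Methods*, 24:257–278, 2003.

[6] A.T. Fuller. Study of an optimum non-linear control system. *J. Electronics and Control*, 15:63–71, 1963.

[7] J.C. Gilbert, C.C. Gonzaga, and E. Karas. Examples of ill-behaved central paths in convex optimization. *Math. Program.*, 103:63–94, 2005.

[8] M. Halická, E. de Klerk, and C. Roos. On the convergence of the central path in semidefinite optimization. *SIAM J. Optim.*, 12:1090–1099, 2002.

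[9] P. Malisani. Interior point methods in optimal control problems of affine systems: Convergence results and solving algorithms. *SIAM J. Control Optim.*, 61(6), 2023. arXiv:2308.16554.

[10] P. Malisani. Interior point methods in optimal control. arXiv:2309.01425, 2023.

[11] C. Marchal. Chattering arcs and chattering controls. *J. Optim. Theory Appl.*, 11:441–468, 1973.

[12] L. McLinden. An analogue of Moreau's proximation theorem, with application to the nonlinear complementarity problem. *Pacific J. Math.*, 88:101–161, 1980.

[13] N. Megiddo. Pathways to the optimal set in linear programming. In *Progress in Mathematical Programming*, pages 131–158. Springer, 1989.

[14] R.D.C. Monteiro and F. Zhou. On the existence and convergence of the central path for convex programming and some duality results. *Comput. Optim. Appl.*, 10:51–77, 1998.

[15] A. Schiela. Barrier methods for optimal control problems with state constraints. *SIAM J. Optim.*, 20:1002–1031, 2009.

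[16] M. Weiser. Interior point methods in function space. *SIAM J. Control Optim.*, 44:1766–1786, 2005.

[17] M.I. Zelikin and V.F. Borisov. *Theory of Chattering Control*. Birkhäuser, 1994.
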